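\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\fam}{\mathfrak{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Exact minimax error for weighted treatment effects under a budget of confounder measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-phase study measures every costly confounder on a subsample of a cohort. When there are many confounders, an investigator could instead measure different ones on different subjects and revise the choice as results arrive. Efficiency theory in fixed dimension does not say how many measurements such a study needs, or whether the two-phase design is the right way to spend them.

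We answer both questions in a Gaussian linear model with $p$ confounders whose unknown covariance matrix has eigenvalues in $[1,\kappa]$. With $p^{\theta}$ single measurements, $1<\theta<2$, the minimax error over all sequential designs and all estimators converges to $1/T_d\{(\kappa+1)/(\kappa-1)\}$, where $T_d$ is the Chebyshev polynomial of degree $d=\lfloor 1/(2-\theta)\rfloor$, provided that $1/(2-\theta)$ is not an integer. For two-phase designs, outcome-dependent or not, the limit is the same with $d-1$ in place of $d$. We locate the transitions up to logarithmic factors, for any cap on the number of subjects measured. At a fixed accuracy, two-phase sampling therefore costs a power of $p$ more than necessary. At polynomially small error it is optimal up to logarithmic factors, and no design is consistent with fewer than $p^{2-o(1)}$ measurements.
\end{abstract}

\section{Introduction}

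An observational cohort often records treatment and outcome for every member, while the covariates needed to remove confounding must be obtained by paying for laboratory work on stored specimens. The usual response is two-phase sampling \cite{Neyman}: select a subsample, possibly using treatment and outcome, and measure the costly covariates there. Efficient estimation under this design has been studied for regression parameters and for the average treatment effect \cite{RRZ,Wang}.

Harada and Taguri \cite{HT} recently obtained the efficiency bound and the optimal sampling probabilities for propensity-score-weighted average treatment effects (WATEs). They examined how much can be gained from phase-1 information, and they suggested that measurement, sampling and analysis be planned together. Their theory treats the costly covariates as one item of fixed dimension, and efficiency requires consistent estimation of the nuisance functions. Their motivating examples, however, include metabolomic panels and genotypes, where the covariates may outnumber the subjects that one can afford to measure.

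With $p$ costly covariates there is a further choice to make. A budget of $B$ assays, each measuring one covariate on one subject, buys complete records for $B/p$ subjects, but it can also be spread over many more subjects in a pattern chosen as the study proceeds. This paper determines the smallest worst-case error attainable with that freedom, in a model with a logistic propensity score and linear outcome regressions. The error is asymptotically a step function of $\log B/\log p$, and we find the height and the position of each step.

Three lines of work are close to ours. The first concerns design in fixed dimension. Partial and split questionnaires measure different variables on different subjects \cite{Wacholder,Raghunathan}. Gupta et al.\ \cite{Gupta} choose the variables sequentially, and Cowen-Breen et al.\ \cite{MultiPPI} find the minimax allocation over subsets of variables when their covariance matrix is known. Armstrong \cite{Armstrong} gives efficiency bounds for adaptive designs, and Kluger and Bates \cite{Kluger} treat inference after multiwave sampling. In our problem, the difficulty is that the budget is too small to learn the covariance matrix.

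The second concerns high-dimensional regression with complete records. Verzelen and Gassiat \cite{VG} showed that explained variance cannot be estimated consistently when the covariance matrix is unknown and $p$ is polynomially larger than the sample size. Kong and Valiant \cite{KV}, whose work is the closest to ours, estimated it to a fixed accuracy from a sublinear number of records by polynomial approximation, and gave lower bounds of the same form. Our upper bound for complete records is essentially theirs. To our knowledge, the exact limiting error is new even in that case. The third line concerns prediction when only a few attributes of each training example can be read \cite{CBSS,Hazan}. There the goal is to learn a whole regression function, which could be much harder than estimating one causal contrast.

The paper makes four contributions.
\begin{enumerate}
\item We prove a lower bound, with the exact constant, that holds for every sequential choice of subjects and covariates. Its main tool is a bound on the derivatives of the acceptance probability of an adaptive test.
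\item We construct a design and an estimator that attain the bound. The design thins the list of covariates sequentially and corrects for the thinning by inverse probability weighting.
\item We show that two-phase sampling lags the optimal design by exactly one step, and that selecting subjects on the outcome moves the steps by at most logarithmic factors.
\item We show that the cost of a polynomially small error $\varepsilon$ is $p^2+p/\varepsilon^2$ up to logarithmic factors, and that two-phase sampling attains it.
\end{enumerate}

\section{Preliminaries}

\subsection{Causal Inference with Many Costly Confounders}

The cohort consists of $n$ independent copies of $(A,W,Y)$, where $A$ is a binary treatment, $W\in\R^p$ contains the costly covariates, and $Y=Y^A$ is the observed potential outcome. We assume
\begin{equation}\label{eq:model}
A\sim\mathrm{Bernoulli}(1/2),\qquad W\mid A\sim N(\nu+A\gamma,\Sigma),\qquad Y^a=\alpha_a+\beta_a^\top W+\xi,
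\end{equation}
for $a=0,1$, where $\xi\sim N(0,\sigma^2)$ is independent of $(A,W)$. Treatment is then unconfounded given $W$, and the propensity score $\pi(w)$ has logit $\gamma^\top\Sigma^{-1}(w-\nu-\gamma/2)$. Write $\Delta=E(Y\mid A=1)-E(Y\mid A=0)$ for the crude contrast.

Fix $\kappa>1$. The model $\mathcal M$ consists of all distributions \eqref{eq:model} with
\begin{equation}\label{eq:class}
I\preceq\Sigma\preceq\kappa I,\qquad \gamma^\top\Sigma^{-1}\gamma\le1,\qquad \beta_a^\top\Sigma\beta_a\le1,\qquad\sigma^2\le2,\qquad|\Delta|\le1 .
\end{equation}
The first three conditions limit collinearity, the within-arm variance of the logit of the propensity score, and the outcome variance explained by $W$. All parameters are unknown, and no sparsity is assumed.

The target is the WATE \cite{Li,HT},
\[
\tau_h=\frac{E[h\{\pi(W)\}(Y^1-Y^0)]}{E[h\{\pi(W)\}]}.
\]
We allow $h(z)=z$ (the effect on the treated), $h(z)=1-z$ (the effect on the untreated), and any bounded $h$ that is positive on $(0,1)$ and satisfies $h(z)=h(1-z)$. The last class contains the average treatment effect and the overlap effect. The $h$-weighted mean of $W$ is $\nu+\lambda\gamma$, with $\lambda=1$, $0$ and $1/2$ in the three cases. For the third case, note that reflection about $\nu+\gamma/2$ preserves the law of $W$ and exchanges $\pi$ and $1-\pi$. Hence
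\begin{equation}\label{eq:tau}
\tau_h=\Delta-\gamma^\top\beta_h,\qquad\beta_h=\lambda\beta_0+(1-\lambda)\beta_1 .
\end{equation}
By \eqref{eq:class}, the confounding bias $\gamma^\top\beta_h$ lies in $[-1,1]$.

\subsection{Measurement Designs}

\begin{definition}[Measurement design]
An $(m,B)$-design first observes $(A_i,Y_i)$ for all $i\le n$ at no cost. It then reads entries $W_{ij}$ one at a time. Each choice of $(i,j)$, and the decision to stop, may depend on everything observed so far and on independent randomization. Whatever the data, at most $B$ entries are read, and they belong to at most $m$ subjects.
\end{definition}

We call the reading of one entry an assay. The minimax error is
\[
\risk(m,B)=\inf\ \sup_{P\in\mathcal M}\{E_P(\hat\tau-\tau_h)^2\}^{1/2},
\]
where the infimum is over all $(m,B)$-designs and all estimators. A two-phase design, which measures all of $W$ on at most $m$ subjects selected using $(A,Y)$, is an $(m,mp)$-design.

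Throughout, $1\le B\le mp$ and $m\le n\le p^K$ for a fixed $K\ge1$. We write
\[
\ell=\log p,\qquad m_*=\min(m,p).
\]
The constants $c,C>0$ depend only on $\kappa$ and $K$, and $C$ may change from line to line.

\subsection{Chebyshev Approximation}

Let $T_d$ be the Chebyshev polynomial of degree $d$, so that $T_0=1$, $T_1(z)=z$ and $T_{d+1}(z)+T_{d-1}(z)=2zT_d(z)$. Put
\[
\varepsilon_d=\frac1{T_d\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac{2\rho^d}{1+\rho^{2d}},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Then $\varepsilon_0=1$ and $\varepsilon_d\ge\rho^d$. For $d\ge1$, define $q(z)=\sum_{r=1}^dq_rz^{r-1}$ by
\[
1-zq(z)=\varepsilon_d\,T_d\!\left(\frac{\kappa+1-2z}{\kappa-1}\right).
\]
This is the polynomial used in Chebyshev iteration for linear systems \cite{Saad}. The right side equals $\prod_{r=1}^d(1-z/z_r)$ with all $z_r\in[1,\kappa]$, and $|T_d|\le1$ on $[-1,1]$. Therefore
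\begin{equation}\label{eq:cheb}
\max_{1\le z\le\kappa}|1-zq(z)|=\varepsilon_d,\qquad\sum_{r=1}^d|q_r|\le2^d .
\end{equation}

\section{Minimax Bound}

The critical budgets are
\[
B_d=p^2\,m_*^{-1/d},\qquad d=1,2,\ldots.
\]

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $p$ and all integers $0\le d\le c\log p$.
\begin{enumerate}
\item[(i)] If $B\le\ell^{-20}B_{d+1}$, then $\risk(m,B)\ge(1-1/\ell)\,\varepsilon_d$.
\item[(ii)] If $d\ge1$ and $B\ge\ell^{11}B_d$, then $\risk(m,B)\le(1+1/\ell)\,\varepsilon_d$. This bound is attained by a design whose assays are confined to at most $m$ subjects selected in advance using treatment alone.
\end{enumerate}
Consequently, suppose that $p\to\infty$ with $\log B/\log p\to\theta_B<2$ and $\log m/\log p\to\theta_m$, and that $\min(\theta_m,1)/(2-\theta_B)$ is not an integer. Then
\begin{equation}\label{eq:limit}
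\risk(m,B)\longrightarrow\varepsilon_d,\qquad d=\left\lfloor\frac{\min(\theta_m,1)}{2-\theta_B}\right\rfloor .
\end{equation}
\end{theorem}

The proof of (i) uses only distributions with a constant treatment effect. The lower bound thus applies to every weight function, and to every model that contains these distributions.

In the least favorable distributions, treatment shifts $W$ along a random direction $u_0$, and the outcome is correlated with $W$ along another random direction $u_d$. The covariance matrix joins them through a chain $u_0,u_1,\ldots,u_d$ in which only neighbors are linked. Reversing the sign of one link changes the confounding bias from about $\varepsilon_d$ to about $-\varepsilon_d$. Tridiagonal constructions of this kind are classical in lower bounds for quadratic optimization \cite{Nemirovski}.

To see why the sign is hard to detect, regard each assay as an edge between a subject and a covariate. Evidence about the sign is carried by walks with at least $2d+1$ edges. A walk with $2d+1$ edges contributes information of order $p^{-(2d+1)}$, and $B$ edges contain at most $B^{d+1}$ such walks from a covariate to a subject. This suggests the threshold $p^{2-1/(d+1)}$. The obstacle to a proof is that a design can choose its edges in response to the noise already seen. The next lemma shows that this costs only logarithmic factors per edge.

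\begin{lemma}\label{lem:adaptive}
Let $N\ge2$ and let $\fam$ be a family of subsets of $\{1,\ldots,N\}$. Consider a possibly randomized procedure that sequentially reads entries of a vector in $\R^N$ and returns $\Phi\in[0,1]$, where the set of entries read always belongs to $\fam$. Let $\varphi(\Theta)=E\Phi$ when the input is $\Theta+g/2$ with $g\sim N(0,I_N)$. For $r\ge1$ and $f:\{1,\ldots,N\}^r\to\R$, put
\[
\|f\|_\fam^2=\max_{\mathcal I\in\fam}\sum_{\be\in\mathcal I^r}f(\be)^2 .
\]
Then, for every $\Theta\in\R^N$,
\[
\Big|\sum_{\be=(e_1,\ldots,e_r)}f(\be)\,\partial_{e_1}\cdots\partial_{e_r}\varphi(\Theta)\Big|\le(400r^3\log N)^{r/2}\,\|f\|_\fam .
\]
\end{lemma}

\paragraph{Remark 1}
Lemma~\ref{lem:adaptive} is a weighted Gaussian counterpart of Fourier growth bounds for decision trees \cite{Tal,SSW}, and induction over martingales has been used for such bounds in Ref.~\cite{GTW}. Those results depend on the number of entries read. We need the norm $\|f\|_\fam$, which also records which tuples can be read together. The plan of combining a derivative bound with Gaussian interpolation and integration by parts follows Bansal and Sinha \cite{BS}, who used it in quantum query complexity.

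\medskip
All proofs are in Appendix~\ref{app:proofs}.

\section{Estimation}

By \eqref{eq:tau} and \eqref{eq:cheb}, it is enough to estimate $\beta_h^\top\Sigma q(\Sigma)\gamma$ without bias. As in Ref.~\cite{KV}, we use independent data for each multiplication by $\Sigma$. The saving comes from keeping every intermediate vector sparse, so that its inner product with $W$ can be measured cheaply on many subjects.

We remove the intercepts by working with disjoint pairs of subjects. A \emph{contrast pair} consists of a treated and an untreated subject, and gives $Z=W-W'\sim N(\gamma,2\Sigma)$. An \emph{arm-$a$ pair} consists of two subjects with $A=a$, and gives
\[
Z=(W-W')/\sqrt2\sim N(0,\Sigma),\qquad\tilde Y=(Y-Y')/\sqrt2,\qquad E(Z\tilde Y)=\Sigma\beta_a .
\]
In either case, one coordinate of $Z$ costs two assays.

\subsection{Sequential Thinning of Covariates}

Let $G$ be either the vector $Z$ of a contrast pair, or the vector $ZZ^\top x$ of an arm-$0$ pair for a given unit vector $x$. In both cases the mean $\mu=EG$ satisfies $\|\mu\|\le\kappa$, the covariance is at most $2\kappa^2I$, and each coordinate has sub-exponential norm at most $C$.

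Fix integers $k\ge\ell^2$ and $s_*\ge0$ with $m_0=2^{s_*}k\le p$, and a sufficiently large constant $C_1$.

\begin{definition}[Thinned mean]\label{def:thin}
Start with all $p$ coordinates active.
\begin{enumerate}
\item For $s=0,\ldots,s_*-1$, average the active coordinates over $\lceil C_1\ell\rceil2^sk$ new copies of $G$. A coordinate whose average exceeds $2(2^sk)^{-1/2}$ in absolute value is accepted with weight $w_j=2^s$ and ceases to be active. Each other active coordinate is independently discarded with probability $1/2$, in which case $w_j=0$.
\item Accept the remaining active coordinates with weight $w_j=2^{s_*}$.
\item Average the accepted coordinates over $m_0$ new copies of $G$, obtaining $\bar G_j$. Return $\hat\mu_j=w_j\bar G_j$, with $\hat\mu_j=0$ for discarded coordinates.
\end{enumerate}
\end{definition}

This applies Horvitz--Thompson weighting \cite{HoT} to covariates. The screening resembles distilled sensing \cite{HCN}, and unbiased sparsification of iterates is the idea behind fast randomized iteration \cite{LW}. Here the vector to be sparsified is itself unobserved, so the inclusion probabilities must be learned within the budget.

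\begin{proposition}\label{prop:thin}
For large $p$, the thinned mean satisfies $E\hat\mu=\mu$ and $\Cov(\hat\mu)\preceq(C/k)I$, and it uses at most $C\ell m_0$ copies of $G$. With probability at least $1-2p^{-3}$, it has at most $Cpk/m_0$ nonzero coordinates and reads at most $C\ell^2pk$ coordinates in total.
\end{proposition}

The thinned mean is thus about as accurate, and about as costly, as the mean of $k$ complete copies. However, only a fraction of order $k/m_0$ of its coordinates are nonzero.

\subsection{The Thinned Chebyshev Estimator}

\begin{definition}[Thinned Chebyshev estimator]\label{def:est}
Fix $d\ge1$ and use new pairs at every step.
\begin{enumerate}
\item Let $x_1$ be the thinned mean of $Z$ over contrast pairs.
\item For $r=1,\ldots,d-1$, let $x_{r+1}$ be $\|x_r\|$ times the thinned mean of $ZZ^\top x_r/\|x_r\|$ over arm-$0$ pairs. If $x_r=0$, put $x_{r+1}=0$.
\item Put $\bar x=\sum_{r=1}^dq_rx_r$. For $a=0,1$, let $\hat\psi_a$ be the average of $(Z^\top\bar x)\tilde Y$ over $m_0$ arm-$a$ pairs.
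\item Let $\hat\Delta$ be the average of $Y-Y'$ over $m_0$ contrast pairs, and return
\[
\hat\tau_h=\hat\Delta-\lambda\hat\psi_0-(1-\lambda)\hat\psi_1 .
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:est}
Let $p$ be large and $1\le d\le\ell$, and suppose that enough subjects are available in each arm. Uniformly over $\mathcal M$,
\[
|E\hat\tau_h-\tau_h|\le\varepsilon_d,\qquad\Var(\hat\tau_h)\le\frac1{m_0}\left(\frac{Cp}{k}\right)^d .
\]
The procedure uses at most $C\ell^2m_0$ subjects, who can be designated in advance. With probability at least $1-p^{-2}$, it uses at most $C\ell^3pk$ assays.
\end{proposition}

Apart from logarithmic factors, the number of assays is $B=pk$ whatever the value of $m_0$. Complete records correspond to $m_0=k$, whereas thinning allows $m_0$ to be nearly $m_*$. The variance is then small once $B$ exceeds $B_d$ by a logarithmic factor, which is Theorem~\ref{thm:main}(ii).

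\section{Further Methodological Considerations}

\subsection{When Is Two-Phase Sampling Suboptimal?}

When $B=mp$, the procedure in Theorem~\ref{thm:main}(ii) can be run on a treatment-stratified two-phase sample. Hence \eqref{eq:limit} with $\theta_m=\theta_B-1$ gives the minimax error over two-phase designs. For $1<\theta_B<2$, the degree is
\[
\left\lfloor\frac{\theta_B-1}{2-\theta_B}\right\rfloor=\left\lfloor\frac1{2-\theta_B}\right\rfloor-1 .
\]
This is one less than the degree available when the same budget may be spread over $p$ subjects. Table~\ref{tab:steps} compares the costs. At the first step, the optimal design needs only a polylogarithmic number of assays per covariate on average, whereas two-phase sampling needs about $\sqrt p$. Using more than $p$ subjects does not lower the exponents further.

\begin{table}[ht]
\centering
\caption{Number of assays needed to reach error $\{1+o(1)\}\varepsilon_d$, up to logarithmic factors, when $n\ge p$. The crude contrast has worst-case error $1+o(1)$.}
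\label{tab:steps}
\vspace{2mm}
\begin{tabular}{cccc}
\toprule
$d$ & $\varepsilon_d$ for $\kappa=4$ & Two-phase designs & All designs\\
\midrule
1 & $0.600$ & $p^{3/2}$ & $p$\\
2 & $0.220$ & $p^{5/3}$ & $p^{3/2}$\\
3 & $0.074$ & $p^{7/4}$ & $p^{5/3}$\\
general & $2/(3^d+3^{-d})$ & $p^{2-1/(d+1)}$ & $p^{2-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Large Budgets}

The two sequences of exponents both tend to $2$. The advantage over two-phase sampling disappears when high accuracy is required.

\begin{proposition}\label{prop:large}
If $B\ge36p^2$, then
\[
\tfrac18\sqrt{p/B}\le\risk(m,B)\le C\sqrt{p/B},
\]
and a two-phase design attains the upper bound. Moreover, fix $\zeta>0$. For large $p$, any design and estimator with worst-case error at most $\varepsilon\le p^{-\zeta}$ must have $B\ge\ell^{-21}(p^2+p/\varepsilon^2)$.
\end{proposition}

Estimating the single number $\tau_h$ to polynomial accuracy therefore costs nearly as many assays as fitting the whole outcome regression by least squares.

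\subsection{Outcome-Dependent Sampling and Collinearity}

Theorem~\ref{thm:main}(i) permits any use of the phase-1 outcomes, while the design in (ii) does not use them to choose assays. In a cohort of polynomial size, outcome-dependent sampling thus moves the critical budgets by at most logarithmic factors. This is compatible with the constant-factor gains found in Ref.~\cite{HT}.

Collinearity matters more. For fixed $d$, we have $\varepsilon_d\to1$ as $\kappa\to\infty$. If the upper bound on $\Sigma$ is removed from \eqref{eq:class} and $\theta_B<2$, then Theorem~\ref{thm:main}(i), applied for each $\kappa$, shows that the minimax error is at least $1-o(1)$. In the worst case, no design then improves on the crude contrast.

\section{Discussion}

We have determined how the error of confounding adjustment depends on the number of assays and on the number of subjects assayed, when every aspect of the measurement design may be chosen sequentially. With polynomially fewer than $p^2$ assays, the best attainable error is that of a finite number of Chebyshev iterations. Spreading the assays over more subjects gains one iteration over two-phase sampling, and no design gains a second.

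The results are asymptotic in $p$. The powers of $\log p$ have not been optimized and are too large for numerical planning, and we do not determine the error inside the logarithmic window around each $B_d$. The upper bound uses linear outcome regressions, a common covariance matrix in the two arms, and a known bound $\kappa$. Assays were also assumed to have equal prices. If a whole panel is priced per subject, the relevant case is $B=mp$.

Two questions seem natural. Our design takes $O(d\log p)$ waves of measurement, and we do not know whether a single wave attains the same critical budgets. It would also be useful to allow low-cost covariates whose dimension grows with $p$, since they could carry information about $\Sigma$ at no charge.

\appendix
\section{Proofs and Derivations}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:adaptive}}

Symmetrizing $f$ leaves the sum unchanged and does not increase $\|f\|_\fam$, so we assume that $f$ is symmetric.

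Represent $g_e$ as $g_e(1)$, where $g_1(\cdot),\ldots,g_N(\cdot)$ are independent Brownian motions. When the procedure first reads entry $e$, run $g_e(\cdot)$ for one unit of time. After the procedure stops, at an integer time $u_*$, run the remaining motions in a fixed order until time $N$. Let $e(u)$ be the entry running at time $u$, and let $u_e\in[0,1]$ be the time spent on entry $e$ up to time $u$. Include the randomization of the procedure in the filtration at time $0$. Each entry is chosen using only the past, so the concatenated path $\mathcal B(u)$ is a standard Brownian motion.

Define the Hermite polynomials by $\sum_nH_n(x,u)z^n/n!=\exp(zx-z^2u/2)$. For a tuple $\be$ in which entry $e$ occurs $n_e$ times, put
\[
H_\be(u)=\prod_eH_{n_e}\{g_e(u_e),u_e\}.
\]
It\^o's formula gives $dH_n=nH_{n-1}\,dg_e$ for the running factor, so $H_\be$ is a square-integrable martingale. Differentiation of the Gaussian density and optional stopping give, for a tuple of length $r$,
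\begin{equation}\label{eq:hermite}
\partial_\be\varphi(\Theta)=2^rE\{\Phi H_\be(N)\}=2^rE\{\Phi H_\be(u_*)\}.
\end{equation}
In particular, $|\partial_\be\varphi|\le2^r\sqrt{r!}$. Also, $H_\be(u_*)=0$ unless every entry of $\be$ has been read. We may therefore set $f(\be)=0$ for tuples contained in no member of $\fam$, after which
\begin{equation}\label{eq:total}
\sum_\be f(\be)^2\le N^r\|f\|_\fam^2 .
\end{equation}

For $0\le j\le r$ and a tuple $\be'$ of length $r-j$, define
\[
X_{\be'}(u)=\sum_{\be}f(\be',\be)H_\be(u),\qquad
V_{\be'}(u)=\sum_{\be}f(\be',\be)^2\prod_{i=1}^j(u_{e_i}+N^{-r}),
\]
where both sums are over tuples of length $j$. For $j\ge1$, we have $X_{\be'}(0)=0$, and symmetry of $f$ gives
\begin{equation}\label{eq:ito}
dX_{\be'}=jX_{(\be',e(u))}\,d\mathcal B,\qquad dV_{\be'}=jV_{(\be',e(u))}\,du .
\end{equation}
Moreover, $V_{\be'}(u)\le(2N^r)^rV_{\be'}(0)$.

We use the normal-mixture inequality \cite{RS}. If $X$ is a continuous martingale with $X(0)=0$ and quadratic variation $[X]$, and $v>0$, then with probability at least $1-\delta$,
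\begin{equation}\label{eq:mixture}
X(u)^2\le(v+[X]_u)\log\frac{v+[X]_u}{v\delta^2}\qquad\text{for all }u .
\end{equation}
This is the maximal inequality for the nonnegative supermartingale obtained by integrating $\exp(zX-z^2[X]/2)$ over $z\sim N(0,1/v)$.

Put $\Lambda=6r^2\log N$. For each $j\ge1$ and each $\be'$ of length $r-j$, apply \eqref{eq:mixture} to $X_{\be'}$ with $v=j!\Lambda^{j-1}V_{\be'}(0)$ and $\delta=N^{-2r}$. If $V_{\be'}(0)=0$, then $X_{\be'}$ vanishes and nothing is needed. There are at most $N^r$ such tuples, so all these inequalities hold outside an event of probability at most $N^{-r}$. We claim that, when they hold,
\begin{equation}\label{eq:induct}
X_{\be'}(u)^2\le j!\,\Lambda^jV_{\be'}(u)\qquad\text{for all }u .
\end{equation}
For $j=0$ this is an equality. If it holds for $j-1$, then \eqref{eq:ito} gives
\[
[X_{\be'}]_u\le j^2(j-1)!\,\Lambda^{j-1}\int_0^uV_{(\be',e(u'))}(u')\,du'=j!\,\Lambda^{j-1}\{V_{\be'}(u)-V_{\be'}(0)\}.
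\]
Thus $v+[X_{\be'}]_u\le j!\Lambda^{j-1}V_{\be'}(u)$. The logarithm in \eqref{eq:mixture} is at most $r\log(2N^r)+4r\log N\le\Lambda$, which proves \eqref{eq:induct}.

Now take $j=r$. At time $u_*$, each $u_e$ is $0$ or $1$. Separating the tuples that were read from the others and using \eqref{eq:total}, we obtain $V_\emptyset(u_*)\le2^{r+1}\|f\|_\fam^2$. On the exceptional event we use the Cauchy--Schwarz inequality together with
\[
EX_\emptyset(u_*)^2\le EX_\emptyset(N)^2=r!\sum_\be f(\be)^2\le r!\,N^r\|f\|_\fam^2 .
\]
Hence
\[
E|X_\emptyset(u_*)|\le\sqrt{r!}\,\{(2^{r+1}\Lambda^r)^{1/2}+1\}\|f\|_\fam\le(16r\Lambda)^{r/2}\|f\|_\fam .
\]
By \eqref{eq:hermite}, the quantity to be bounded is at most $2^rE|X_\emptyset(u_*)|\le(384r^3\log N)^{r/2}\|f\|_\fam$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Choose $c\le1$ so that $\varepsilon_d\ge\rho^d\ge p^{-1/8}$ for $d\le c\ell$. Call a quantity \emph{negligible} if it is eventually smaller than every fixed negative power of $p$, uniformly in $d$, the design, and the indices below.

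\subsubsection{The two priors}

Suppose first that $d\ge1$, and index matrices by $l\in\{0,\ldots,d\}$. Let $\Pi$ be the transition matrix of the simple random walk on this set, reflected at the ends so that $\Pi_{01}=\Pi_{d,d-1}=1$. Let $S$ be diagonal, with entries $2^{-1/2}$ at $0$ and $d$, and $1$ elsewhere. Then $S\Pi S^{-1}$ is symmetric and tridiagonal, with eigenvalues in $[-1,1]$. Put
\[
J=\frac{\kappa+1}2I-\frac{\kappa-1}2S\Pi S^{-1},\qquad\omega=(J^{-1})_{dd}=(J^{-1})_{00}\ge1/\kappa .
\]
The two diagonal entries agree by reflection symmetry. Let $z=(\kappa+1)/(\kappa-1)$. By the Chebyshev recurrence, $J$ maps the vector $S\{T_0(z),\ldots,T_d(z)\}^\top$ to a vector whose first $d$ coordinates vanish. The last column of $J^{-1}$ is therefore proportional to the former vector, and
\[
(J^{-1})_{0d}=\omega/T_d(z)=\omega\varepsilon_d .
\]

Let $l_*=\lceil d/2\rceil$. For $t\in[-1,1]$, obtain $J_t$ from $J$ by multiplying the entries $(l_*-1,l_*)$ and $(l_*,l_*-1)$ by $t$. Then $J_{-1}$ is $J$ conjugated by a change of sign of the coordinates $l\ge l_*$, and $J_t$ is a convex combination of $J_1$ and $J_{-1}$. A diagonal entry of the inverse is a convex function of a positive definite matrix. It follows that
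\begin{equation}\label{eq:J}
I\preceq J_t\preceq\kappa I,\qquad(J_t^{-1})_{00}\le\omega,\qquad(J_t^{-1})_{dd}\le\omega,\qquad(J_{\pm1}^{-1})_{0d}=\pm\omega\varepsilon_d .
\end{equation}

Put $\eta=p^{-1/4}$ and $v=(1-\eta)/p$. Let $U=(u_0,\ldots,u_d)$ be a $p\times(d+1)$ matrix with independent $N(0,v)$ entries. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and set
\[
\chi(U)=\chi_0\big\{\|U^\top U-(1-\eta)I\|_F^2/\eta^2\big\}.
\]
On the support of $\chi$, we have $(1-2\eta)I\preceq U^\top U\preceq I$. Also $\|\nabla\chi\|\le C/\eta$. Bernstein's inequality for the entries of $U^\top U$ gives, for large $p$,
\begin{equation}\label{eq:cut}
P\{\chi(U)<1\}\le2(d+1)^2\exp\left\{-\frac{\sqrt p}{C(d+1)^2}\right\}\le\exp(-p^{1/3}).
\end{equation}

For $U$ in the support of $\chi$, define
\[
\Sigma=I+U(J_t-I)U^\top,\qquad\gamma=u_0/\sqrt\omega,\qquad b=u_d/\sqrt\omega .
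\]
Then $I\preceq\Sigma\preceq\kappa I$. The matrix
\[
U^\top\Sigma^{-1}U=\{J_t+(U^\top U)^{-1}-I\}^{-1}
\]
is at most $J_t^{-1}$ and differs from it by $O(\eta)$ in norm. By \eqref{eq:J},
\begin{equation}\label{eq:sep}
\gamma^\top\Sigma^{-1}\gamma\le1,\qquad b^\top\Sigma^{-1}b\le1,\qquad
\gamma^\top\Sigma^{-1}b=t\varepsilon_d+O(\eta)\ \text{ for }t=\pm1 .
\end{equation}
For $d=0$, use the same $U$ and $\chi$, and take $\Sigma=I$, $\gamma=u_0$ and $b=tu_0$. Then \eqref{eq:sep} holds as well.

Complete the parameters by setting
\[
\beta_0=\beta_1=\Sigma^{-1}b,\qquad\nu=0,\qquad\alpha_0=0,\qquad\alpha_1=-\gamma^\top\Sigma^{-1}b,\qquad\sigma^2=2-b^\top\Sigma^{-1}b .
\]
This distribution lies in $\mathcal M$ and has the constant treatment effect $\alpha_1$. The two priors take $t=\pm1$ and draw $U$ from its Gaussian law reweighted by $\chi/E\chi$. Let $P_+$ and $P_-$ be the resulting laws of everything that a given design observes, including its randomization. We will prove that their total variation distance satisfies
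\begin{equation}\label{eq:tv}
\mathrm{TV}(P_+,P_-)\le C\ell^{-3}.
\end{equation}
This suffices. Since $|\hat\tau+\varepsilon_d|+|\hat\tau-\varepsilon_d|\ge2\varepsilon_d$, it follows from \eqref{eq:sep} and \eqref{eq:tv} that the mean absolute error, averaged over the two priors, is at least $\varepsilon_d(1-C\ell^{-3})-C\eta$. This exceeds $(1-1/\ell)\varepsilon_d$ for large $p$, because $\varepsilon_d\ge p^{-1/8}$.

\subsubsection{Interpolation between the priors}

For every $U$ and $t$, the outcome $Y$ is $N(0,2)$ and independent of $A$. The phase-1 data therefore carry no information about $(U,t)$. Condition on them, and assume that $\max_i|Y_i|\le\ell$; this fails with negligible probability since $n\le p^K$. The vectors $W_i$ are then independent with
\[
W_i\sim N(A_i\gamma+Y_ib/2,\ \Sigma-bb^\top/2).
\]
By \eqref{eq:sep}, this covariance is at least $\Sigma/2\succeq I/2$. It can be written as $I+UDU^\top$, and the $n\times p$ matrix of means as $MU^\top$, where $D$ and $M$ do not depend on $U$. Denote the columns of $M$ by $M_l$.
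\begin{itemize}
\item If $d\ge1$, then $D=J_t-I-(2\omega)^{-1}\mathrm{diag}(0,\ldots,0,1)$. The columns are $M_0=(A_i/\sqrt\omega)_i$, $M_d=(Y_i/(2\sqrt\omega))_i$, and $M_l=0$ for $0<l<d$.
\item If $d=0$, then $D=-t^2/2$ and $M_0=(A_i+tY_i/2)_i$.
\end{itemize}
In both cases $D$ is symmetric and tridiagonal with norm at most $\kappa$, so its absolute column sums are at most $3\kappa$. The entries of $M$ and of $\dot M=dM/dt$ are at most $\sqrt\kappa\,\ell$ in absolute value.

We can thus write the covariate matrix as $\Theta+g/2$, where $g$ has independent standard normal entries. Given $U$, the matrix $\Theta$ is independent of $g$, has mean $MU^\top$, and has independent Gaussian rows with covariance $\tfrac34I+UDU^\top\succeq I/4$.

Fix any test based on the design, and let $\varphi(\Theta)$ be its acceptance probability given $\Theta$ and the phase-1 data. Lemma~\ref{lem:adaptive} applies with $N=np$ and with $\fam$ the family of sets of at most $B$ entries in at most $m$ rows. Put
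\[
F(t)=E\{\chi(U)\varphi(\Theta)\},
\]
where from now on $U$ has its unweighted Gaussian law. The acceptance probabilities under the priors are $F(\pm1)/E\chi$, and $E\chi\ge1/2$. Hence \eqref{eq:tv} follows once we show that $|F'(t)|\le C\ell^{-3}$ on $[-1,1]$.

Let $\partial$ be the $n\times p$ matrix of the commuting operators $\partial_{ij}=\partial/\partial\Theta_{ij}$, and put $\Gamma=\partial^\top\partial$. For a polynomial $Q$ in the entries of $U$ and $\partial$, write $\av{Q}=E\{\chi(U)(Q\varphi)(\Theta)\}$. For vectors $y,y'\in\R^n$ with entries bounded by $\sqrt\kappa\,\ell$, define
\begin{align*}
\mathsf Q_r(l,l')&=v^{r-1}\av{u_l^\top\Gamma^ru_{l'}},&
\mathsf C_r&=v^r\av{\tr\Gamma^r}&&(r\ge1),\\
\mathsf L_r(l,y)&=v^r\av{u_l^\top\Gamma^r\partial^\top y},&
\mathsf E_r(y',y)&=v^{r+1}\av{y'^\top\partial\,\Gamma^r\partial^\top y}&&(r\ge0).
\end{align*}
Note that $\mathsf Q_r(l,l')=\mathsf Q_r(l',l)$. We use only $r\le r_*=\lceil\ell\rceil+1$.

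We use the Gaussian differentiation formula \cite{Price}. If $X\sim N(\mu,\Omega)$ and $\phi$ is smooth with bounded derivatives, the differential of $E\phi(X)$ in the parameters is
\[
\sum_jE(\partial_j\phi)\,d\mu_j+\frac12\sum_{j,j'}E(\partial_j\partial_{j'}\phi)\,d\Omega_{jj'} .
\]
Differentiating in $t$ gives
\begin{equation}\label{eq:Fprime}
F'(t)=\begin{cases}J_{l_*-1,l_*}\,\mathsf Q_1(l_*-1,l_*),&d\ge1,\\[1mm]
\mathsf L_0(0,\dot M_0)-(t/2)\,\mathsf Q_1(0,0),&d=0.\end{cases}
\end{equation}
Differentiating in $U$ gives, for $\phi$ equal to $\varphi$ or any of its derivatives,
\begin{equation}\label{eq:dU}
\frac{\partial}{\partial U_{jl}}E\{\phi(\Theta)\mid U\}=E\{(\partial^\top M+\Gamma UD)_{jl}\,\phi(\Theta)\mid U\}.
\end{equation}

Now apply Gaussian integration by parts, $E\{U_{jl}\Psi(U)\}=vE(\partial\Psi/\partial U_{jl})$, to the factor $u_{l'}$ in $\mathsf Q_r$ and to the factor $u_l$ in $\mathsf L_r$. With \eqref{eq:dU}, this yields
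\begin{align}
\mathsf Q_r(l,l')&=\mathbf 1\{l=l'\}\,\mathsf C_r+\mathsf L_r(l,M_{l'})+\sum_{l''}D_{l''l'}\,\mathsf Q_{r+1}(l,l'')+\text{negligible},\label{eq:recQ}\\
\mathsf L_r(l,y)&=\mathsf E_r(M_l,y)+\sum_{l''}D_{l''l}\,\mathsf L_{r+1}(l'',y)+\text{negligible}.\label{eq:recL}
\end{align}
The term $\mathsf C_r$ arises when the derivative falls on $u_l$. The remainders arise when it falls on $\chi$. Each remainder is a sum of at most $(np)^{2r+2}$ terms supported on $\{\chi<1\}$. Each term involves a coefficient of size $O(p)$ and a derivative of $\varphi$ of order at most $2r+1$. By \eqref{eq:hermite} and \eqref{eq:cut}, the remainder is at most $\exp(C\ell^2-p^{1/3})$, which is negligible.

\subsubsection{Counting walks}

Put $x=\ell^7\sqrt B/p$. The assumption $B\le\ell^{-20}B_{d+1}$ means that
\begin{equation}\label{eq:x}
x\le\ell^{-3}m_*^{-1/(2d+2)} .
\end{equation}
We claim that, for large $p$ and $r\le r_*$,
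\begin{equation}\label{eq:four}
|\mathsf C_r|\le x^r,\qquad|\mathsf Q_r|\le p\,x^r,\qquad|\mathsf L_r|\le\sqrt p\,x^{r+1},\qquad|\mathsf E_r|\le\sqrt m\,x^{r+1}.
\end{equation}
To see this, expand
\[
(\Gamma^r)_{j_0j_r}=\sum\partial_{i_1j_0}\partial_{i_1j_1}\,\partial_{i_2j_1}\partial_{i_2j_2}\cdots\partial_{i_rj_{r-1}}\partial_{i_rj_r}.
\]
Distinct index sequences give distinct ordered tuples of entries. Fix $U$ in the support of $\chi$, so that $\|u_l\|\le1$, and fix $\mathcal I\in\fam$. We bound the squared coefficients of the tuples contained in $\mathcal I$, using $v\le1/p$.
\begin{itemize}
\item In $\mathsf C_r$, we have $j_0=j_r$. The sequence is determined by the $r$ entries $(i_1,j_1),\ldots,(i_r,j_r)$ of $\mathcal I$. Hence $\|f\|_\fam\le p^{-r}B^{r/2}$.
\item In $\mathsf Q_r$, the same entries determine everything except $j_0$, which is summed against $U_{j_0l}^2$. Also $|U_{j_rl'}|\le1$. Hence $\|f\|_\fam\le p^{-(r-1)}B^{r/2}$.
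\item In $\mathsf L_r$, there is a final factor $y_{i_{r+1}}\partial_{i_{r+1}j_r}$. The sequence is determined by the $r+1$ entries $(i_1,j_0),\ldots,(i_{r+1},j_r)$. Hence $\|f\|_\fam\le C\ell\,\|u_l\|_\infty\,p^{-r}B^{(r+1)/2}$.
\item In $\mathsf E_r$, there is also an initial factor $y'_{i_0}\partial_{i_0j_0}$, and $i_0$ is one of at most $m$ rows. Hence $\|f\|_\fam\le C\ell^2\sqrt m\,p^{-(r+1)}B^{(r+1)/2}$.
\end{itemize}
Apply Lemma~\ref{lem:adaptive} for each $(U,\Theta)$. Its prefactor is at most $(C\ell^4)^r$ in the first two cases and $(C\ell^4)^{r+1}$ in the last two. Taking expectations and using $E\|u_l\|_\infty\le C\sqrt{\ell/p}$ proves \eqref{eq:four}.

By \eqref{eq:x}, we have $3\kappa x\le1/2$, and $x^{r_*}$ is negligible. On the other hand, $(3\kappa)^{r_*}\le p^C$. Iterating \eqref{eq:recL} up to $r_*$ therefore bounds $|\mathsf L_r|$ by $2\sqrt m\,x^{r+1}$ plus a negligible term. Together with \eqref{eq:four}, this gives
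\begin{equation}\label{eq:L}
|\mathsf L_r|\le2\sqrt{m_*}\,x^{r+1}+\text{negligible}.
\end{equation}

\subsubsection{Elimination of short walks}

Starting from \eqref{eq:Fprime}, apply \eqref{eq:recQ} repeatedly until $r=r_*$. By symmetry of $\mathsf Q_r$, we may expand either index at each step. We expand an index in $\{1,\ldots,d-1\}$ whenever there is one. For such an index $l'$, we have $M_{l'}=0$, so no $\mathsf L_r$ term is produced.

We claim that $\mathsf L_r$ appears only with $r\ge d$. This is trivial for $d=0$. For $d\ge1$, recall that $D$ is tridiagonal. The indices of any $\mathsf Q_r(l,l')$ that occurs are therefore the ends of a walk of length $r$ on $\{0,\ldots,d\}$, with steps in $\{-1,0,1\}$, that crosses the link between $l_*-1$ and $l_*$. An $\mathsf L_r$ term is produced only if both ends lie in $\{0,d\}$. If the ends differ, then $r\ge d$. If both are $0$, then $r\ge2l_*\ge d$. If both are $d$, then $r\ge2(d-l_*+1)\ge d$. This proves the claim.

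The absolute values of the coefficients at depth $r$ sum to at most $(3\kappa)^r$, and the remaining $\mathsf Q_{r_*}$ terms are negligible. By \eqref{eq:x}, \eqref{eq:four} and \eqref{eq:L},
\begin{align*}
|F'(t)|&\le\sum_{r\ge1}(3\kappa x)^r+2\sqrt{m_*}\sum_{r\ge d}(3\kappa x)^{r+1}+\text{negligible}\\
&\le6\kappa\ell^{-3}+4(3\kappa\ell^{-3})^{d+1}+\text{negligible}\ \le\ C\ell^{-3}.
\end{align*}
This proves \eqref{eq:tv}, and hence part (i). \qed

\subsection{Proof of Propositions~\ref{prop:thin} and~\ref{prop:est}}

We begin with Proposition~\ref{prop:thin}. Let $\bar G_{js}$ be the average of coordinate $j$ over the copies used at stage $s$, whether or not that coordinate is read. Let $s_j$ be the first $s<s_*$ with $|\bar G_{js}|>2(2^sk)^{-1/2}$, and put $s_j=s_*$ if there is none. Condition on all the screening copies. The weights are then independent, and $w_j$ equals $2^{s_j}$ with probability $2^{-s_j}$ and $0$ otherwise. Thus $\hat\mu$ has conditional mean $\mu$ and conditional covariance
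\begin{equation}\label{eq:cov}
\frac{\Cov(G)}{m_0}+\mathrm{diag}\left[(2^{s_j}-1)\left\{\mu_j^2+\frac{\Var(G_j)}{m_0}\right\}\right]_{j\le p}.
\end{equation}

If $C_1$ is large enough, Bernstein's inequality shows that the event
\[
\mathcal E=\{|\bar G_{js}-\mu_j|\le(2^sk)^{-1/2}\text{ for all }j\text{ and }s\}
\]
has probability at least $1-p^{-3}$. On $\mathcal E$, a coordinate with $s_j>0$ did not pass the threshold at stage $s_j-1$, so $2^{s_j}\mu_j^2\le18/k$. Since also $2^{s_j}/m_0\le1/k$, the matrix \eqref{eq:cov} is at most $(C/k)I$ on $\mathcal E$. It is always at most $CpI$. Taking expectations gives $\Cov(\hat\mu)\preceq(C/k)I$.

On $\mathcal E$, a coordinate with $s_j<s_*$ satisfies $2^{-s_j}\le k\mu_j^2$. The conditional expected number of accepted coordinates is then at most
\[
k\|\mu\|^2+p2^{-s_*}\le(\kappa^2+1)pk/m_0 .
\]
The number of active coordinates at stage $s$ is dominated by a binomial variable with mean $p2^{-s}$. These bounds on the means are all at least $k\ge\ell^2$. By Chernoff's inequality and a union bound, all the counts are at most twice these bounds, outside a further event of probability at most $p^{-3}$. Each of the $O(\ell)$ stages then reads at most $C\ell pk$ coordinates, and the last step reads at most $Cpk$. The number of copies is a geometric sum bounded by $C\ell m_0$. This proves Proposition~\ref{prop:thin}.

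For Proposition~\ref{prop:est}, put $\delta_1=x_1-\gamma$ and $\delta_{r+1}=x_{r+1}-\Sigma x_r$. By Proposition~\ref{prop:thin}, these are martingale differences, with $\Cov(\delta_1)\preceq(C/k)I$ and
\[
\Cov(\delta_{r+1}\mid x_1,\ldots,x_r)\preceq(C/k)\|x_r\|^2I .
\]
Since $k\le p$, induction gives $E\|x_r\|^2\le(Cp/k)^r$ and $\Cov(\delta_r)\preceq p^{-1}(Cp/k)^rI$. Now
\[
x_r=\Sigma^{r-1}\gamma+\sum_{r'\le r}\Sigma^{r-r'}\delta_{r'} .
\]
Using $\|\Sigma\|\le\kappa$ and $\sum_r|q_r|\le2^d$, and enlarging $C$, we obtain
\[
E\bar x=q(\Sigma)\gamma,\qquad E\|\bar x\|^2\le(Cp/k)^d,\qquad\Cov(\bar x)\preceq p^{-1}(Cp/k)^dI .
\]

Given $\bar x$, the statistic $\hat\psi_a$ has mean $\bar x^\top\Sigma\beta_a$ and variance at most $6\kappa\|\bar x\|^2/m_0$. Also $\|\Sigma\beta_a\|^2\le\kappa$, $\Var(\hat\Delta)\le6/m_0$ and $m_0\le p$. The variance bound follows from the law of total variance. By \eqref{eq:class}, \eqref{eq:tau} and \eqref{eq:cheb},
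\[
|E\hat\tau_h-\tau_h|=\big|(\Sigma^{-1/2}\gamma)^\top\{I-\Sigma q(\Sigma)\}(\Sigma^{1/2}\beta_h)\big|\le\varepsilon_d .
\]

The $d$ thinned means and the last two steps use fixed numbers of pairs of each type, at most $Cd\ell m_0$ in all. With probability at least $1-2dp^{-3}\ge1-p^{-2}$, the counts in Proposition~\ref{prop:thin} hold for all $d$ thinned means. Evaluating $Z^\top x_r$ then costs at most $Cpk/m_0$ assays per pair, and evaluating $Z^\top\bar x$ costs at most $Cdpk/m_0$. The total number of assays is at most $Cd\ell^2pk\le C\ell^3pk$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and of the limit}

The assumption $B\ge\ell^{11}B_d$ and the convention $B\le mp$ give
\begin{equation}\label{eq:mlarge}
m\ge\ell^{11}p\,m_*^{-1/d}.
\end{equation}
In particular, $m_*\ge\sqrt p$. Take
\[
k=\min\big(p,\lceil\ell^7p\,m_*^{-1/d}\rceil\big).
\]
Let $s_*$ be the largest nonnegative integer with $2^{s_*}k\le m_*/\ell^3$, or $s_*=0$ if there is none. For large $p$, we have $k\ge\ell^2$, and \eqref{eq:mlarge} gives $k\le2m/\ell^4$. Hence
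\[
m_*/(2\ell^3)\le m_0\le\min(p,m/\ell^3).
\]

By Proposition~\ref{prop:est}, the procedure needs at most $Cm/\ell\le m/4$ subjects. Both arms contain at least $n/4$ subjects with probability at least $1-2e^{-n/8}$. With probability at least $1-p^{-2}$, the number of assays is at most $C\ell^{10}B_d\le B$. If an arm is too small, or if the next assay would exceed the budget, stop and return $0$. This defines an $(m,B)$-design. Since $|\tau_h|\le2$, the modification adds at most $Cp^{-2}$ to the mean squared error.

Our choice of $k$ gives $(p/k)^d\le1+m_*\ell^{-7d}$. Therefore
\[
\risk(m,B)^2\le\varepsilon_d^2+2\ell^3C^d(p^{-1/2}+\ell^{-7d})+Cp^{-2}.
\]
Decrease $c$ so that $(C/\rho^2)^d\le p^{1/4}$ for $d\le c\ell$. Since $\varepsilon_d\ge\rho^d$, the right side is at most $\varepsilon_d^2\{1+O(\ell^{-4})\}$, uniformly in $1\le d\le c\ell$. This proves (ii).

For the degree $d$ in \eqref{eq:limit}, the ratio $B_{d+1}/B$ grows at least as fast as a positive power of $p$. So does $B/B_d$ if $d\ge1$. Parts (i) and (ii) then give the limit. If $d=0$, the upper bound comes from the crude contrast based on $\lfloor n/4\rfloor$ contrast pairs, whose mean squared error is at most $1+C/n$. Here $n\to\infty$, because the non-integrality assumption forces $\theta_m>0$. \qed

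\subsection{Proof of Proposition~\ref{prop:large}}

We prove the lower bound for all $B\ge p$. Let $u=p^{-1/2}(1,\ldots,1)^\top$ and $t=\sqrt{p/B}/4$. Consider the two distributions with
\[
\Sigma=I,\qquad\gamma=\pm tu,\qquad\beta_0=\beta_1=u,\qquad\sigma^2=1,\qquad\nu=0,\qquad\alpha_0=0,\qquad\alpha_1=\mp t .
\]
They have $\tau_h=\mp t$ and the same law of $(A,Y)$. Given the phase-1 data, we can write $W_i=\pm tA_iu+\Theta_i+g_i/\sqrt2$. Here $\Theta_i\sim N\{Y_iu/2,(I-uu^\top)/2\}$ under both distributions, and $g_i$ is an independent standard normal vector.

Reveal all the $\Theta_i$. Each assay then contributes at most $4t^2/p$ to the Kullback--Leibler divergence. By the chain rule, the total is at most $1/4$ for any sequential design. Pinsker's inequality bounds the total variation distance by $1/2$, so $\risk(m,B)\ge t/2$.

For the upper bound, put $m_1=\lfloor B/(12p)\rfloor\ge3p$. Measure all covariates on $m_1$ contrast pairs and on $m_1$ pairs in each arm. This uses at most $B$ assays and $3m_1\le m/4$ subjects per arm. Return $0$ if they are unavailable, which has probability at most $2e^{-n/8}\le C/m_1$.

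Let $(\hat\Delta,\hat\gamma)$ be the averages over the contrast pairs. Let $\hat\beta_a$ be the least-squares coefficient of $\tilde Y$ on $Z$ in arm $a$. It is unbiased and, by the formula for the mean of an inverse Wishart matrix, has covariance $\sigma^2\Sigma^{-1}/(m_1-p-1)$. With $\hat\beta_h=\lambda\hat\beta_0+(1-\lambda)\hat\beta_1$, the error of $\hat\Delta-\hat\gamma^\top\hat\beta_h$ is
\[
(\hat\Delta-\Delta)-(\hat\gamma-\gamma)^\top\beta_h-\hat\gamma^\top(\hat\beta_h-\beta_h).
\]
The three terms have second moments at most $6/m_1$, $2/m_1$ and $2(1+2p/m_1)/(m_1-p-1)$. The mean squared error is thus at most $Cp/B$.

Finally, suppose that the worst-case error is at most $\varepsilon\le p^{-\zeta}$. Choose $c'\in(0,c]$, depending also on $\zeta$, so that $d=\lfloor c'\ell\rfloor$ satisfies $\rho^d\ge p^{-\zeta/2}$. Then $(1-1/\ell)\varepsilon_d>\varepsilon$ for large $p$, and Theorem~\ref{thm:main}(i) forces
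\[
B>\ell^{-20}p^{2-1/(d+1)}\ge e^{-1/c'}\ell^{-20}p^2 .
\]
In particular $B\ge p$, so the lower bound just proved gives $B\ge p/(64\varepsilon^2)$. For large $p$, the two inequalities imply $B\ge\ell^{-21}(p^2+p/\varepsilon^2)$. \qed

\end{document}
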